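# The Worst-Case Linear Rate of the Wolfe-Atwood Algorithm on Points with Coordinates 0 and ±1

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the data-dependent constant in the linear convergence of the Wolfe-Atwood algorithm for minimum-volume enclosing ellipsoids can be, for points in $\mathbb R^n$ with coordinates $0,\pm1$ of which at most $s$ are nonzero. The worst case is polynomial in $n$ for $s\le2$. For $3\le s\le n$ it is $s^{\Theta(n^2)}$, and it is $s^{(1+o(1))n^2}$ when $s\to\infty$. The lower bounds hold for the iterates of the algorithm itself, on instances with at most $n^4$ points, from a suitably chosen Kumar-Yildirim starting point.

**Keywords:** Lower bounds, Frank-Wolfe algorithm, away steps, minimum-volume ellipsoids, weighing designs.

## 1 Introduction

Let $x_1,\dots,x_m$ be nonzero points spanning $\mathbb R^n$, collected as the columns of a matrix $X$. The smallest ellipsoid $\{x:x^THx\le n\}$ containing them solves the minimum-volume enclosing ellipsoid (MVEE) problem

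$$(P)\qquad \min_{H\succ0}\ \{-\ln\det H:\ x_i^THx_i\le n,\ i=1,\dots,m\}.$$

With $A(u):=\sum_iu_ix_ix_i^T$ and $e$ the vector of ones, its dual is the D-optimal design problem

$$(D)\qquad g^*:=\max_u\ \{g(u):=\ln\det A(u):\ e^Tu=1,\ u\ge0\}.$$

The Frank-Wolfe method for $(D)$ with Wolfe's away steps [16] goes back to Atwood [4]. Todd and Yildirim [15] analyzed it from the starting point of Kumar and Yildirim [8], and we follow Ahipasaoglu, Sun and Todd [2] in calling it the WA-TY method. On every instance it reaches accuracy $\epsilon$ in $O(n/\epsilon+n\ln n)$ iterations. The main result of [2] is that $\bar Q+56M\ln(1/\epsilon)$ iterations are also enough. Here $M$ is the constant in an error bound

$$g^*-g(u)\le M\delta(u)^2,\tag{1}$$

valid when the violation $\delta(u)$ of the optimality conditions is small. Both $\bar Q$ and $M$ depend on the data in an unspecified way.

Zhao [17] later proved global linear convergence, with a rate governed by a kind of facial distance. Li et al. [10] give accelerated and Newton methods, which use away steps to reach the optimal face and again have data-dependent bounds. These results leave open whether the constants are moderate when the data are small integers.

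We answer this for the simplest such data. Call $X$ *$s$-sparse* if its entries are $0,\pm1$ and each column has at most $s$ nonzeros. In statistical terms, the columns are the permitted weighings on a two-pan balance, with at most $s$ objects in each. Let $M(n,s)$ be the least $M$ for which (1) holds for all $s$-sparse $X$ with $n$ rows and all feasible $u$. We prove that, as $n\to\infty$,

$$M(n,s)=\begin{cases}O(n^9)&\text{if }s\le2,\\ s^{\Theta(n^2)}&\text{if }3\le s\le n,\\ s^{(1+o(1))n^2}&\text{if }s\le n\text{ and }s\to\infty.\end{cases}\tag{2}$$

The lower bounds come from actual runs of the method, so no better analysis can avoid them. In particular, for every $T$ between $n^9$ and $n^{(1-o(1))n^2}$ we construct at most $n^4$ points in $\{0,\pm1\}^n$ for which

$$g^*-g(u_k)\ge n^{-40}\,T^{-1}e^{-k/T}\quad\text{for all }k\ge0.$$

This holds when the directions left free in the Kumar-Yildirim initialization are suitably chosen. Thus, on these data, the dependence on $1/\epsilon$ is tight up to a power of $n$ all the way down to $\epsilon=n^{-(1-o(1))n^2}$.

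The closest lower bounds we know concern other problems. Peña and Rodríguez [12] give quadratic problems, with a small real parameter in the data, on which away steps converge slowly. Alon and Vũ [3] construct nearly singular 0/1 matrices that almost attain Hadamard's bound, and Deza et al. [5] study small facial distances of lattice polytopes. Such constructions do not apply directly to $(D)$, whose vertices must be rank-one matrices. Exponents of order $n^2$ occur in Podolskii's quadratic threshold functions of large weight [13] and in Newman's simplicial complexes with large torsion [11], and we borrow a device from the latter. A bad condition number alone does not make a given run slow, however, and much of our work goes into controlling the run.

Section 2 recalls the algorithm and proves the upper bounds, by a standard argument. Section 3 gives a criterion for slow convergence. In Section 4 we build ill-conditioned systems of equations $x^TZx=0$, and in Section 5 we turn them into instances that meet the criterion.

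## 2 The algorithm and upper bounds on its rate

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\bullet$ for the trace inner product. A point $u$ of the simplex is *feasible* if $A(u)\succ0$. The gradient of $g$ then has components $w_i(u)=x_i^TA(u)^{-1}x_i$, and $u$ is optimal exactly when all of them are at most $n$. All optimal solutions give the same matrix $A_*$. We set

$$\gamma(u):=g^*-g(u),\qquad d(u):=\|A_*^{-1/2}A(u)A_*^{-1/2}-I\|,$$

$$\delta(u):=\frac1n\max\Big\{\max_i\,(w_i(u)-n),\ \max_{i:u_i>0}\,(n-w_i(u))\Big\}.$$

An iteration of the WA-TY method takes an index $i$ attaining $\delta(u)$ and moves to $u_+=(1-\tau)u+\tau e_i$. The stepsize $\tau$, positive or negative, maximizes $g(u_+)$ subject to $u_+\ge0$. With $w=w_i(u)$, the increase is (see [2, (6)])

$$g(u_+)-g(u)=(n-1)\ln(1-\tau)+\ln(1+\tau(w-1)).\tag{3}$$

The Kumar-Yildirim initialization selects $n$ points in turn. Each maximizes $|\ell(x_i)|$ for an arbitrary nonzero linear function $\ell$ vanishing on the points already selected, and each receives weight $1/n$. The method, and the functions $\gamma$, $d$ and $\delta$, are invariant under nonsingular linear transformations of the points.

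We call an instance *tight* if $x_i^TA_*^{-1}x_i=n$ for all $i$.

**Lemma 2.1** *(a) For feasible $u$, we have $d(u)\le n$ and $\gamma(u)\ge d(u)^2/(2+2d(u))$.*

*(b) For feasible $u$ and $u'$, we have $g(u')-g(u)\le n\delta(u)\|u'-u\|_1$.*

*(c) Let the instance be tight. If $u$ is in the simplex and $d(u)\le1/2$, then $u$ is feasible and $\gamma(u)\le d(u)^2$. If $\gamma(u)\le1/27$, then $d(u)^2\le3\gamma(u)$ and $\delta(u)\le1/2$.*

**Proof:** Let $B=A_*^{-1/2}A(u)A_*^{-1/2}$ have eigenvalues $1+\lambda_j$. Its trace is at most $n$, with equality for a tight instance. Hence $d^2\le(\operatorname{Tr}B)^2-2\operatorname{Tr}B+n\le n^2$. Also

$$\gamma\ge\sum_j(\lambda_j-\ln(1+\lambda_j)),$$

with equality for a tight instance. Each summand is at least $\lambda_j^2/(2+2|\lambda_j|)$, and is at most $\lambda_j^2$ if $\lambda_j\ge-1/2$. This gives (a) and the first claim of (c).

If $\gamma\le1/27$, then (a) gives $d\le1/2$, and so $d^2\le3\gamma\le1/9$. By tightness, all $w_i(u)$ then lie in $[3n/4,3n/2]$.

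For (b), concavity gives $g(u')-g(u)\le\sum_i(w_i(u)-n)(u_i'-u_i)$, and $u_i'<u_i$ is possible only if $u_i>0$. □

The upper bounds follow by making Hoffman's error bound [6] explicit.

**Proposition 2.1** *For $2\le s\le n$ we have $M(n,s)\le3n^7s^{n^2+n+2}$. Moreover, $M(n,2)=O(n^9)$.*

**Proof:** Let $a_i$ list the $\bar n:=n(n+1)/2$ upper triangular entries of $x_ix_i^T$, followed by a 1. This is an integer vector of norm at most $s$. Take $u$ feasible and $u_*$ optimal, and put $b=\sum_i(u_{*i}-u_i)a_i$. Since $\operatorname{Tr}A_*\le s$, we have $\|b\|\le\|A(u)-A_*\|\le s\,d(u)$.

Consider the solutions of $\sum_iv_ia_i=b$ in which each nonzero $v_i$ has the sign of $u_{*i}-u_i$. They form a pointed polyhedron, so $u_*-u$ is a convex combination $v$ of its vertices plus a recession direction. Each $v_i$ lies between $0$ and $u_{*i}-u_i$, and therefore $u+v$ is optimal. If every vertex has 1-norm at most $\kappa\|b\|$, then Lemma 2.1 gives $\gamma\le n\delta\kappa sd$ and $d^2\le2(n+1)\gamma$. Hence

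$$\gamma(u)\le3n^3s^2\kappa^2\delta(u)^2.\tag{4}$$

A vertex uses at most $\bar n+1$ linearly independent vectors $a_i$. The parallelepiped they span has volume at least 1, by integrality, while its facets have volume at most $s^{\bar n}$. So each of these vectors is at distance at least $s^{-\bar n}$ from the span of the others. We may thus take $\kappa=(\bar n+1)s^{\bar n}\le n^2s^{\bar n}$, which proves the first claim.

For $s=2$ the points are, up to sign, of the form $e_i$ or $e_i\pm e_j$. If a vertex uses just one of $e_i\pm e_j$, its coefficient is $\pm b_{ij}$. If it uses both, their coefficients differ by $b_{ij}$. Collect the sums of the coefficients of such couples, and the coefficients of the $e_i$ used, in a vector $y$. Then $y$ is the unique solution of a system

$$By=b',\quad e^Ty=\beta,\qquad\text{with }\|b'\|_1,\ |\beta|\le2\|b\|_1,$$

where $B$ is a 0/1 matrix with $n$ rows and at most two ones in each column.

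Every nonsingular submatrix of such a matrix has an inverse with entries in $\{0,\pm\frac12,\pm1\}$. Indeed, each component of its graph is a tree with a half-edge or has a single odd cycle, and a unit right-hand side is met by alternating values along a path to that half-edge or cycle. So $By'=b'$ has a solution with $\|y'\|_1\le n\|b'\|_1$. Either $y=y'$, or the kernel of $B$ is spanned by an integer vector $z$ with $\|z\|_1\le4n+2$ and $e^Tz\ne0$. In the latter case $y=y'+\mu z$ with $|\mu|\le|\beta|+\|y'\|_1$. Thus the vertex has 1-norm $O(n^2)\|b\|_1$, and (4) applies with $\kappa=O(n^3)$. □

Let $N(n,s,\epsilon)$ be the largest number of iterations the WA-TY method can take to reach $\delta(u)\le\epsilon$, over all $s$-sparse instances and all permitted choices. By [2, Theorem 2.1 and (16)], for $0<\epsilon<1$,

$$N(n,s,\epsilon)\le32n(\ln n+2)+\min\{56n/\epsilon,\ 28M(n,s)\lceil\log_2(1/\epsilon)\rceil\}.\tag{5}$$

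The rest of the paper shows how little room there is in (5).

## 3 A criterion for slow convergence

We first relate the length of a step to the increase it yields. The estimate covers steps cut short by the constraint $u_+\ge0$, so these will need no separate treatment.

**Lemma 3.1** *If $n\ge4$ and $0<\delta:=\delta(u)\le1/2$, then $G:=g(u_+)-g(u)$ satisfies $G\ge n\delta|\tau|/3\ge\tau^2$.*

**Proof:** We have $|w-n|=n\delta$ and $w-1\ge n/4$. The derivative of (3) is

$$\frac{n(w-1)(\tau_*-\tau)}{(1-\tau)(1+\tau(w-1))},\qquad\text{where }\tau_*=\frac{w/n-1}{w-1}.$$

So the step taken lies between $0$ and $\tau_*$, and $|\tau_*|\le4\delta/n$. On this interval the denominator is at most $3/2$, and the derivative has absolute value at least $\frac23n\delta(1-|\tau|/|\tau_*|)$. Integration gives the first inequality. The second follows from $n\delta\ge n^2|\tau|/4$. □

Now fix an optimal solution $u_*$ and an index $h$, and let $t(u):=u_h-u_{*h}$. For $K\ge1$ and $0<\sigma\le1/(100K^2)$, we say that the instance has a *$(K,\sigma)$-valley* if, for every feasible $u$,

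(i) $d(u)\ge\sigma|t(u)|$; and

(ii) there is a $u'$ in the simplex with $d(u')\le K\sigma|t(u)|$ and $\|u'-u\|_1\le Kd(u)$.

Thus an error in the weight $u_h$ need cost very little, while every other error can be repaired by a short move.

**Theorem 3.1** *Suppose $n\ge4$ and the instance is tight and has a $(K,\sigma)$-valley. Let $u_0$ be feasible, with $0<\gamma(u_0)\le1/27$ and $|t(u_0)|\ge48K\sqrt{\gamma(u_0)}$. Then, however ties are broken, the WA-TY iterations from $u_0$ satisfy*

$$\gamma(u_k)\ge\frac{\sigma^2t(u_0)^2}{33}\exp\big(-128K^2\sigma^2\ln(1/\sigma)\,k\big)\quad\text{for all }k\ge0.$$

**Proof:** We follow the potential $\Phi:=|t|-24K\sqrt\gamma$, which starts at $\Phi_0\ge|t(u_0)|/2>0$. While $\Phi$ is positive, so is $\gamma$, by (i). Since $\gamma$ never increases, Lemmas 2.1(c) and 3.1 apply at each step. Note also that $|t_+-t|\le|\tau|$.

Suppose first that $\gamma\ge2K^2\sigma^2t^2$. Here we use a path-length argument of Łojasiewicz type, as in Absil, Mahony and Andrews [1]. The point $u'$ in (ii) has $\gamma(u')\le d(u')^2\le\gamma/2$. Lemma 2.1(b) then gives $\gamma/2\le n\delta K\sqrt{3\gamma}$, so that $n\delta\ge\sqrt\gamma/(4K)$. By Lemma 3.1,

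$$\sqrt\gamma-\sqrt{\gamma_+}\ge\frac G{2\sqrt\gamma}\ge\frac{|\tau|}{24K},$$

and hence $\Phi_+\ge\Phi$.

Suppose next that $\gamma<2K^2\sigma^2t^2$. Since $K^2\sigma\le1/100$, we have $\Phi\ge|t|/2$, and so $\sqrt\gamma\le3K\sigma\Phi$. Lemma 3.1 now gives

$$\Phi_+\ge\Phi-\sqrt G\ge\Phi\big(1-3K\sigma\sqrt{G/\gamma}\big)\ge\Phi\exp\big(-4K\sigma\sqrt{G/\gamma}\big).$$

The final bound therefore holds in both cases, and $\Phi$ stays positive.

Let $\rho=\ln(\gamma(u_0)/\gamma(u_k))$ and $b=8K\sigma\sqrt k$. The ratios $G/\gamma$ of the first $k$ steps sum to at most $\rho$. By (i) and the Cauchy-Schwarz inequality,

$$\gamma(u_k)\ge\frac{\sigma^2\Phi_k^2}3\ge\frac{\sigma^2t(u_0)^2}{12}\,e^{-b\sqrt\rho}.$$

That is, $\rho\le a+b\sqrt\rho$, where $a=\ln\big(12\gamma(u_0)/(\sigma^2t(u_0)^2)\big)$. Here $a>0$ by (i), and $a+1\le2\ln(1/\sigma)$ by the hypothesis on $u_0$. It follows that $\sqrt\rho\le\sqrt a+b$, and then

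$$\rho\le a+b\sqrt a+b^2\le(a+1)(1+b^2)\le a+1+2b^2\ln(1/\sigma).$$

Since $12e<33$, this is the claim. □

## 4 Chains of equations

To produce a valley we seek points for which the equations $x^TZx=0$, on a suitable space of matrices, determine $Z$ stably up to scale and force its entries to have very different sizes.

An *$s$-point* is a vector with exactly $s$ nonzero entries, all $\pm1$. A *chain* of order $n_1$ and sparsity $s$ has the following ingredients.

- The $n_1$ coordinates are partitioned into *cells*, one of which is called $C_0$. Each cell has at least $2s$ coordinates, and its coordinate subspace has an orthogonal basis of $s$-points.
- Certain pairs of coordinates are *linked*. Each such pair joins two different cells, neither of them $C_0$. We write $\mathcal L$ for the space of symmetric matrices that vanish outside the linked pairs.
- There is a matrix $Z\in\mathcal L$, and a set of at most $n_1^2$ $s$-points called *link points*.

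We require three properties.

(C1) Every link point $x$ has $x^TZx=0$.

(C2) If $Y\in\mathcal L$ and $x^TYx\le2$ for all link points, then $Y$ is within distance $7n_1$ of a multiple of $Z$.

(C3) For some integer $r$ with $2\le r\le n_1^2$, all the powers $1,r,r^2,\dots,\Theta$ occur as entries of $Z$, and no entry exceeds $\Theta$ in absolute value.

We call $r$ the *ratio* and $\Theta$ the *height*. There are at least three cells, so $n_1\ge6s$.

Our first chain follows Newman [11] in folding a long doubling construction onto few coordinates by means of a coloring.

**Lemma 4.1** *For every $L\ge1$ there is a chain of sparsity 3, order $O(\sqrt L)$ and height $2^L$.*

**Proof:** Take vertices $a_l,b_l,c_l$ for $0\le l\le L$, and join two of them if their indices differ by at most one. All degrees are at most 8. A graph of bounded degree on $V$ vertices has a proper coloring with $O(\sqrt V)$ colors in which no two edges get the same pair of colors (Lee and Mitchem [9]; see also [11, Lemma 3]).

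Give each color a cell of eight coordinates, and add a cell $C_0$ of the same size. An orthogonal basis for a cell is given by two copies of

$$(0,1,1,1),\quad(1,0,1,-1),\quad(1,-1,0,1),\quad(1,1,-1,0).$$

Identify each vertex with the first coordinate in the cell of its color. Distinct edges then become distinct pairs of coordinates.

Link all the pairs $a_lb_l$. For $l<L$, write $a,b,c,a',b'$ for $a_l,b_l,c_l,a_{l+1},b_{l+1}$, and link also $aa'$, $ab'$, $ca'$ and $cb'$. For each of

$$(i,j,k,\varsigma)=(a,a',b,1),\quad(a,b',b,1),\quad(a',c,a,1),\quad(b',c,a,-1),$$

take the two link points $\pm e_i+e_j-\varsigma e_k$. The pair $jk$ is not linked, so these give $x^TYx=\pm2(Y_{ij}-\varsigma Y_{ik})$ for $Y\in\mathcal L$. Take also $-e_a+e_{a'}+e_{b'}$ and $e_c+e_{a'}-e_{b'}$, which give

$$2(Y_{a'b'}-Y_{aa'}-Y_{ab'})\quad\text{and}\quad2(Y_{ca'}-Y_{cb'}-Y_{a'b'}).$$

Then (C1) and (C3) hold with $r=2$, $Z_{a_lb_l}=2^l$ and $Z_{aa'}=Z_{ab'}=Z_{ca'}=-Z_{cb'}=2^l$.

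For (C2), put $y_l=Y_{a_lb_l}$, and subtract a multiple of $Z$ to make $y_L=0$. The entries $Y_{aa'}$ and $Y_{ab'}$ are within 1 of $y_l$, while $Y_{ca'}$ and $-Y_{cb'}$ are within 2 of it. The last two link points then give $|2y_l-y_{l+1}|\le5$. By downward induction $|y_l|\le5$, so all entries of $Y$ are at most 7 in absolute value. □

To match the exponent in Proposition 2.1 we must be more economical. Almost every pair of coordinates must be linked, and each must contribute a factor of order $s$ to the height.

**Lemma 4.2** *Let $q\ge2$ be a power of two and $p\ge8$ a multiple of four, and put $L=\binom p2^2(2p^2+1)-2$. There is a chain of sparsity $4q$, order $q(p^3+2p^2+8)$ and height $q^{q^2L}$.*

**Proof:** Group the coordinates into *blocks* of size $q$. Form a $p\times p$ grid of cells with $p$ blocks each, two cells $C'$ and $C''$ with $p^2$ blocks each, and a cell $C_0$ with eight blocks. Hadamard matrices of order $4q$ supply the orthogonal bases.

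We make a list of pairs of blocks, treating the $\binom p2^2$ rectangles of the grid in turn. For each rectangle, first list a pair not used before with one block in $C'$ and the other in $C''$. Each diagonal of the rectangle joins two cells, and so gives $p^2$ pairs of blocks. List these $2p^2$ pairs, alternating between the two diagonals. At the very end, delete the last pair.

The result is a list $(B_l,B_l')$, $0\le l\le L$, of distinct pairs, with $L$ even. Every listed pair joins either $C'$ to $C''$, or two grid cells in different rows and different columns. Hence two cyclically consecutive pairs involve four distinct blocks, *and no other pair of these four blocks is listed*.

Link all pairs of coordinates in $B_l\times B_l'$, and write $Y_l$ for the corresponding $q\times q$ submatrix of $Y\in\mathcal L$. Let $W$ be the symmetric Sylvester-Hadamard matrix of order $q$, so that $W^2=qI$. For $l<L$ and $1\le i,j\le q$, take the two link points with

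$$We_i\text{ on }B_l,\qquad\pm We_j\text{ on }B_l',\qquad e_i\text{ on }B_{l+1},\qquad\mp e_j\text{ on }B_{l+1}',$$

padded with ones in $C_0$ to have $4q$ nonzeros. By the property just noted, they give

$$x^TYx=\pm2(WY_lW-Y_{l+1})_{ij}.\tag{6}$$

Next number the positions in a $q\times q$ matrix from 1 to $q^2$, and write $Y_l[k]$ for the entry of $Y_l$ in position $k$. Using signed unit vectors on $B_L,B_L',B_0,B_0'$, padded in the same way, take link points that give

$$x^TYx=\pm2(Y_L[k]-Y_0[k+1]),\qquad1\le k<q^2.\tag{7}$$

These send the output in one position back to the input in the next, so that the list is traversed $q^2$ times.

Set $Z_0[k]=q^{(k-1)L}$ and $Z_{l+1}=WZ_lW$. The map $Y\mapsto WYW/q$ is an isometry whose square is the identity. So $Z_l[k]=q^{(k-1)L+l}$ for even $l$, while $\|Z_l\|\le\|Z_L\|/2\le q^{q^2L}$ for odd $l$. This gives (C1), and (C3) with $r=q^2$.

For (C2), subtract a multiple of $Z$ to make $Y_L[q^2]=0$. By (6), $\|Y_{l+1}-WY_lW\|\le q$, and therefore

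$$\|q^{-L}Y_L-Y_0\|\le\sum_{l\ge0}q^{-l}\le2.$$

Now (7) gives $|Y_L[k]|\le3+q^{-L}|Y_L[k+1]|$, so $|Y_L[k]|\le4$ for all $k$. Since $\|Y_l\|\le1+\|Y_{l+1}\|/q$, every $\|Y_l\|$ is at most $4q$. Finally $2(L+1)q^2\le n_1^2$, so $\|Y\|\le4n_1$. □

Call an $s$-point *free* if its support contains no linked pair. Free points also satisfy $x^TZx=0$. Together with the link points, they generate every small perturbation of the identity that is orthogonal to $Z$.

**Lemma 4.3** *Given a chain of order $n_1<n$, there is a set $\mathcal X$ of at most $n^4/2+n^2$ link points and free points with the following property. If $E$ is symmetric, $Z\bullet E=0$ and $\|E\|\le n^{-4}$, then $I+E$ is a nonnegative combination of the matrices $xx^T$, $x\in\mathcal X$.*

**Proof:** Let $\Pi$ be the orthogonal projection onto $\mathcal L$. For link points $x$, the matrices $\Pi(xx^T)$ lie in $\mathcal L\cap Z^\perp$. By (C2), every $Y$ in this subspace has $\max_xx^TYx\ge2\|Y\|/(7n)$. So the convex hull of these matrices contains the ball of radius $2/(7n)$ about the origin of the subspace. Hence $\Pi E=\sum_xv_x\Pi(xx^T)$ with $v\ge0$ and $\sum_xv_x\le3.5n\|E\|$.

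The remainder $E'=E-\sum_xv_xxx^T$ vanishes on linked pairs, and

$$\sum_{i,j}|E'_{ij}|\le(n+3.5ns^2)\|E\|\le1/3.$$

We show that free points generate $I+E'$ for every symmetric $E'$ with these two properties.

For each unlinked pair $i<j$, extend $\{i,j\}$ by coordinates of $C_0$ to a set $S$ of size $s$, and let $I_S$ be its diagonal indicator matrix. Averaging $xx^T$ over the $s$-points with support $S$ and $x_i=\pm x_j$ gives $I_S\pm(e_ie_j^T+e_je_i^T)$. For each pair, subtract from $I+E'$ the multiple $|E'_{ij}|$ of the matrix with the appropriate sign. What remains is diagonal, with entries in $[2/3,4/3]$.

Within a cell, no entry of this diagonal exceeds $1/s$ times their sum. The vertices of $\{z:0\le z\le e,\ e^Tz=s\}$ are 0/1 vectors, so what remains is a nonnegative combination of matrices $I_S$, each with $S$ an $s$-subset of a cell. Every such $I_S$ is an average of $xx^T$ over free points.

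The matrices $E'$ in question form a polytope with at most $n^2$ vertices. By Carathéodory's theorem, $n^2/2$ free points suffice for each vertex. □

## 5 Lower bounds for the MVEE problem

Theorem 3.1 needs a starting point that is very nearly optimal, although one of its weights is wrong by a much larger amount. We arrange this with a single point lying just outside the initial ellipsoid. The next lemma provides the small excess using only the entries $0,\pm1$.

**Lemma 5.1** *Let $1/3\le\nu\le1/2$, $J\ge2$ and $n_2\ge10J$. There is a nonsingular 3-sparse $n_2\times n_2$ matrix $\Gamma$ such that $c:=\Gamma^{-1}e_1$ has entries in $[0,1/4]$ and $\|c\|^2=\nu+\eta$, where $\frac12\,4^{-J}\le\eta\le2\cdot4^{-J}$.*

**Proof:** Expand $\nu-1/3$ in base four. Since $1/3=4\sum_{j\ge2}4^{-j}$, we get $\nu=\sum_{j\ge2}m_j4^{-j}$ with $4\le m_j\le7$. Drop the terms with $j>J$ and increase $m_J$ by 3. The sum now exceeds $\nu$ by an amount between $\frac23\,4^{-J}$ and $\frac53\,4^{-J}$.

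For $2\le j\le J$, take a group of $m_j$ unknowns, and equate consecutive unknowns within each group. As the first equation, require four unknowns of group 2 to sum to 1. For $j>2$, require the first two unknowns of group $j$ to sum to the last of group $j-1$. Add further unknowns, each set to zero, to make $n_2$ in all. This is a square system $\Gamma c=e_1$ in which each unknown occurs at most three times. Its unique solution takes the value $2^{-j}$ on group $j$. □

We can now describe the instance. Let $n\ge4000$. Take a chain of sparsity $s$ from Lemma 4.1 or 4.2, with order $n_1\le n-120\ln n$, ratio $r$ and height $\Theta$. Take any $T$ with

$$n^9\le T\le\min\{n^{-15}\Theta^2,\ n^{n^2}\}.\tag{8}$$

Let $R$ and $Q$ be the least powers of $r$ with $R\ge n^7$ and $Q^2\ge n^{15}T$. Then

$$R\le n^9,\qquad n^{12}\le Q\le\Theta,\qquad Q^2\le n^{19}T.$$

Apply Lemma 5.1 with $n_2=n-n_1$, $\nu=1-\lceil s/2\rceil/s$ and $J=\lceil7\log_2n\rceil+1$, so that $n^{-15}\le\eta\le n^{-14}$. The points, in $\mathbb R^{n_1}\times\mathbb R^{n_2}$, are as follows.

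1. The points of $\mathcal X$ and of the orthogonal bases of the cells, taken once each up to sign.
2. A point $x_h\in\mathbb R^{n_1}$ with entries $1,-1$ on a pair where $Z$ equals $\Theta/Q$, and $s-2$ ones in $C_0$.
3. The points $f_j=(0,\Gamma e_j)$, $1\le j\le n_2$.
4. The point $z=(y,e_1)$, where $y$ has entries $1,1$ on a pair where $Z$ equals $R\Theta/Q$, and $\lceil s/2\rceil-2$ ones in $C_0$.

This instance is $s$-sparse and has at most $n^4$ points. We call those of the first two kinds *main points*.

For the analysis, divide the first $n_1$ coordinates by $\sqrt s$ and apply $\Gamma^{-1}$ to the others. All points but $z$ become unit vectors, and $z=(y,c)$ has $\|z\|^2=1+\eta$, with $1/2\le\|y\|^2\le2/3$. The bases of the cells and the $f_j$ together form an orthonormal basis of $\mathbb R^n$.

The absolute value of each coordinate function of this basis is maximized over our points only at the corresponding basis point. So the Kumar-Yildirim procedure, run with these functions, returns the uniform distribution $\hat u$ on the basis, and $A(n\hat u)=I$.

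Let $\hat Z=Z/\|Z\|$ and $\alpha=2\Theta/(sQ\|Z\|)$. Then

$$x_h^T\hat Zx_h=-\alpha,\qquad y^T\hat Zy=R\alpha,\qquad x^T\hat Zx=0\ \text{ for all other main points.}\tag{9}$$

It is convenient to work with the scaled weights $v=nu$.

**Lemma 5.2** *The instance is tight. It has an optimal solution $u_*=v_*/n$ with $v_{*h}\ge\eta R/2$ and $\|A(v_*)-I\|\le10\eta$.*

**Proof:** Put $c_0=\|y\|$ and $f_0=(y/c_0,0)$, so that $z=\sum_{j\ge0}c_jf_j$. Then $\sum_jc_j^2=1+\eta$ and $\sum_jc_j^4\le\frac49+\frac1{16}(\frac12+\eta)\le\frac12$.

Let $\varphi(a)$ be the smaller root of $\varphi(1-\varphi)=a$. On $[0,1/8]$ we have $a+a^2\le\varphi(a)\le a+\frac32a^2$. For $\theta$ in this interval it follows that

$$\theta\eta-\tfrac32\theta^2\ \le\ \sum_{j\ge0}\varphi(\theta c_j^2)-\varphi(\theta)\ \le\ \theta\eta-\tfrac14\theta^2.$$

So the middle expression vanishes for some $\theta\in[\eta/2,4\eta]$. With this $\theta$, set

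$$\beta_j=\varphi(\theta c_j^2),\qquad\omega=\varphi(\theta)=\sum_j\beta_j,\qquad B=I-\sum_j\beta_jf_jf_j^T,\qquad\bar A=B+\omega zz^T.$$

Since $\omega\le4.8\eta$, we have $\|\bar A-I\|\le\omega(2+\eta)\le10\eta$.

Now $z^TB^{-1}z=\sum_jc_j^2/(1-\beta_j)=\omega/\theta=1/(1-\omega)$. The rank-one update formula therefore gives $\bar A^{-1}=B^{-1}-\theta B^{-1}zz^TB^{-1}$. Hence $z^T\bar A^{-1}z=1$, and

$$f_j^T\bar A^{-1}f_j=\frac1{1-\beta_j}-\frac{\theta c_j^2}{(1-\beta_j)^2}=1\qquad(j\ge0).$$

Since $\bar A$ is the identity on the orthogonal complement of the $f_j$, we also have $x^T\bar A^{-1}x=1$ for every unit vector $x\in\mathbb R^{n_1}$. Thus $x_i^T\bar A^{-1}x_i=1$ for all our points.

It remains to represent $\bar A$. Let $\lambda=\beta_0/c_0^2\in[\eta/2,5\eta]$ and

$$E_*=-\lambda(yy^T+Rx_hx_h^T).$$

By (9), $Z\bullet E_*=0$. Also $\|E_*\|\le10\eta R\le n^{-4}/2$. Let $v_*$ give weight $\omega$ to $z$, weight $1-\beta_j$ to $f_j$ for $j\ge1$, and weight $\lambda R$ to $x_h$. On the other main points, let it represent $I+E_*$ as in Lemma 4.3. Then $A(v_*)=\bar A$, and $e^Tv_*=\sum_iv_{*i}x_i^T\bar A^{-1}x_i=n$. So $u_*$ is feasible and has $w_i(u_*)=n$ for all $i$. □

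**Lemma 5.3** *With this $u_*$ and $h$, the instance has an $(n^5,\sigma)$-valley, where $\sigma:=\alpha n/6$ lies in $[1/(nQ),\,n/Q]$.*

**Proof:** The bounds on $\sigma$ follow from $\Theta\le\|Z\|\le n\Theta$ and $3s\le n$. In particular, $\sigma\le n^{-11}\le1/(100n^{10})$.

Let $u$ be feasible, $v=nu$ and $\Delta=A(v)-\bar A$. Since $\|\bar A-I\|\le10\eta$, we have $\frac12\|\Delta\|\le d(u)\le2\|\Delta\|$. Define

$$F=\sum_{i\text{ main}}(v_i-v_{*i})x_ix_i^T.$$

Only $z$ contributes to the off-diagonal blocks of $\Delta$, and $2\|y\|^2\|c\|^2\ge4/9$. So the weight of $z$ is within $2\|\Delta\|$ of $\omega$. The diagonal blocks then show that $\|F\|\le3\|\Delta\|$, and that the weight of each $f_j$, $j\ge1$, is within $3\|\Delta\|$ of its value in $v_*$. By (9), $\hat Z\bullet F=-\alpha n\,t(u)$. Hence $\alpha n|t(u)|\le6d(u)$, which is (i).

For (ii) we cancel the error by mixing with a point that errs in the opposite direction, as in Robinson [14]. Let $F'=F-(\hat Z\bullet F)\hat Z$, and define $\mu\in[0,1)$ by $\mu/(1-\mu)=2n^4\|F'\|$. If $F'\ne0$, Lemma 4.3 gives weights $\tilde v$ on the main points such that $\tilde v_h=v_{*h}$ and the other weights represent

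$$I+E_*-\frac{F'}{2n^4\|F'\|}.$$

Taking traces shows that $e^T\tilde v\le n$. (If $F'=0$, then $\mu=0$ and $\tilde v$ is not needed.)

Let $v'$ equal $(1-\mu)v+\mu\tilde v$ on the main points and $v_*$ on the others. Then

$$A(v')-\bar A=(1-\mu)(F-F')=-(1-\mu)\,\alpha n\,t(u)\,\hat Z.$$

The main points are unit vectors and $\operatorname{Tr}\hat Z=0$, so $e^Tv'=n$. Thus $u'=v'/n$ is in the simplex, and $d(u')\le12\sigma|t(u)|$. Finally,

$$\|u'-u\|_1\le3\|\Delta\|+2\mu\le(3+12n^4)\|\Delta\|\le n^5d(u).\qquad\square$$

**Proposition 5.1** *On this instance, the WA-TY iterations from any feasible $u_0$ with $\|u_0-\hat u\|_1\le n^{-17}$ satisfy*

$$g^*-g(u_k)\ge n^{-40}\,T^{-1}e^{-k/T}\quad\text{for all }k\ge0.\tag{10}$$

**Proof:** We have $\|A(nu_0)-I\|\le2n^{-16}\le\eta$, so $\sqrt{\gamma(u_0)}\le d(u_0)\le22\eta$. Since $\hat u_h=0$,

$$|t(u_0)|\ge\frac{\eta R}{2n}-n^{-17}\ge\frac{\eta n^6}3\ge48n^5\cdot22\eta.$$

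In particular $|t(u_0)|\ge n^{-9}/3$, and $\gamma(u_0)>0$ by (i). Theorem 3.1 therefore applies, and gives

$$\gamma(u_k)\ge\frac1{297\,n^{20}Q^2}\exp\Big(-\frac{128\,n^{12}\ln(nQ)}{Q^2}\,k\Big).$$

By (8), $128\ln(nQ)\le128n^2\ln n\le n^3$. Now use $n^{15}T\le Q^2\le n^{19}T$. □

Choosing the chains as high as possible, we obtain our main result.

**Theorem 5.1** *There are constants $c_1>0$ and $n_0$, and a sequence $\xi_n\to0$, such that the following hold for $n\ge n_0$ and $3\le s\le n$, with*

$$T(n,s):=\max\big\{2^{c_1n^2},\ (s/8)^{(1-\xi_n)n^2}\big\}.$$

*(a) For every $T$ with $n^9\le T\le T(n,s)$, there is an $s$-sparse instance with at most $n^4$ points, and a run of the Kumar-Yildirim initialization, from which the WA-TY method satisfies (10), however ties are broken.*

*(b) We have $T(n,s)/7\le M(n,s)\le3n^7s^{n^2+n+2}$. The lower bound holds even if (1) is required only for sufficiently small $\delta(u)$.*

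*(c) For $0<\epsilon\le n^{-51}$,*

$$N(n,s,\epsilon)\ge n^{-42}\min\{1/\epsilon,\ T(n,s)\ln(1/\epsilon)\}.$$

**Proof:** (a) We take $c_1\le1$ and $\xi_n\ge0$, so that $T(n,s)\le n^{n^2}$. By Proposition 5.1, it is enough to find a chain of sparsity at most $s$ and order at most $n-120\ln n$ with $n^{-15}\Theta^2\ge T(n,s)$.

Lemma 4.1, with $L$ a small constant times $n^2$, handles the first term of the maximum. The second term matters only if $s>8$. In that case let $q$ be the largest power of two not exceeding $\min\{s/4,\,n/\ln n\}$. Let $p$ be the largest multiple of four for which the order in Lemma 4.2 is at most $n-120\ln n$. Uniformly in $s$ as $n\to\infty$, we have

$$p\to\infty,\qquad qp^3=(1-o(1))n,\qquad2q^2L=(1-o(1))q^2p^6=(1-o(1))n^2.$$

Thus $n^{-15}\Theta^2=q^{(1-o(1))n^2}$, and $\ln q\ge(1-o(1))\ln(s/8)$.

(b) If (1) holds for small $\delta(u)$, then by [2, Theorem 2.2(b)] the gap is at most $\zeta$ after $\hat Q+7M\ln(1/\zeta)$ iterations, where $\hat Q$ does not depend on $\zeta$. Comparing with (10) as $\zeta\to0$ gives $7M\ge T$. The upper bound is Proposition 2.1.

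(c) Apply (a) with $T=\min\{T(n,s),\,n^{-42}/\epsilon\}$. If all $w_i(u_k)$ are at most $(1+\epsilon)n$, then $\gamma(u_k)\le n\epsilon$ by concavity. So (10) gives

$$k\ge T\ln\frac1{n^{41}T\epsilon}.$$

This logarithm is at least 1 and at least $\ln(1/\epsilon)-n^3$, and hence at least $\ln(1/\epsilon)/(n^3+1)$. The claim follows for either value of $T$. □

Part (b) and Proposition 2.1 give (2), and part (c) is the counterpart of (5). The proof of (c) uses only the upper bounds on the $w_i(u_k)$, so it also applies if the method stops as soon as its ellipsoid nearly contains all the points. Note too that every subdeterminant of an $s$-sparse matrix is at most $s^{n/2}$ in absolute value. So the number of iterations cannot be bounded by a polynomial in $m$, $n$, $\ln(1/\epsilon)$ and the largest subdeterminant of $X$.

If repeated points are allowed, (10) also holds from the uniform starting point of Khachiyan [7]. Repeat each point of the orthonormal basis $n^{21}$ times. Tightness and properties (i) and (ii) are unaffected, since a change in the total weight of a point can be shared among its copies. After the copies are merged, the uniform weights are within $2n^{-18}$ of $\hat u$ in the 1-norm, so the proof of Proposition 5.1 applies unchanged.

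We have not tried to reduce the powers of $n$, and for fixed $s\ge3$ our bounds leave the constant in the exponent undetermined. In our examples every point lies on the optimal ellipsoid, and the number of iterations is exponential only at exponentially small tolerances, as (5) shows it must be. They are therefore consistent with the good performance at $\epsilon=10^{-7}$ reported in [2].
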